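# Convergence of the Concave-Convex Procedure Beyond Codimension One

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concave-convex procedure (CCCP), d.c. programs, convergence of iterates, Hausdorff measure, Sard's theorem.

## Abstract

The concave-convex procedure (CCCP) minimizes a difference $u-v$ of convex functions by repeatedly linearizing $v$. Sriperumbudur and Lanckriet proved that its limit points are stationary, and that the iterates converge if $u$ is strictly convex and only finitely many stationary points have the limiting objective value. Later work replaces finiteness by a Kurdyka–Łojasiewicz inequality. We assume neither condition and determine how often convergence can fail. Subtract $c^Tx$ from the objective, and let $E\subset\mathbb R^n$ be the set of $c$ for which some bounded CCCP sequence does not converge. Counting stationary points cannot show that $E$ is smaller than a hyperplane. For strictly convex $u$, we prove that $E$ has zero $(n-1)$-dimensional Hausdorff measure whenever $\nabla v$ is locally Lipschitz. For $C^{r+1}$ data with qualified constraints, it has zero $(n-2+1/r)$-dimensional measure, so for $C^\infty$ data it has codimension at least two. The bounds extend to d.c. constraints. Examples show that every exponent is attained and that the Lipschitz assumption cannot be dropped.

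## 1 Introduction

The concave-convex procedure of Yuille and Rangarajan (2003) is a standard method for d.c. (difference of convex functions) programs. We write such a program with its linear term displayed:

$$\min_x\{f_c(x):=u(x)-v(x)-c^Tx : x\in\Omega\},\qquad \Omega:=\{x: g_i(x)\le 0,\ i\in[m]\}.\tag{1}$$

Throughout, $n\ge2$, $c\in\mathbb R^n$ and $[m]=\{1,\dots,m\}$. The functions $u,v,g_i$ are real-valued and convex on $\mathbb R^n$, and $v$ is differentiable. A *CCCP sequence* starts at $x_0\in\Omega$ and satisfies

$$x_{k+1}\in\arg\min_x\{u(x)-x^T(\nabla v(x_k)+c): x\in\Omega\}.\tag{2}$$

This iteration underlies algorithms for sparse and transductive support vector machines and for sparse principal component analysis. We call $x\in\Omega$ *stationary* if $\nabla v(x)+c\in\partial u(x)+N_\Omega(x)$, where $N_\Omega$ is the normal cone. Under a constraint qualification, this is the Karush–Kuhn–Tucker (KKT) condition.

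Using Zangwill's theory, Sriperumbudur and Lanckriet (2012, Theorems 3 and 5) showed that all limit points of (2) are stationary, under a compactness assumption that keeps the iterates bounded. For convergence of the whole sequence they require strict convexity of $u$ and finiteness of the stationary set at the limiting level. Some condition is needed, because CCCP includes gradient descent, which need not converge even on $C^\infty$ functions. This leaves two questions: (i) For how many programs does convergence actually fail? (ii) How does the answer depend on the smoothness of the data?

To make them precise, fix $u,v,\Omega$ and define the *exceptional set*

$$E:=\{c\in\mathbb R^n:\text{ some bounded CCCP sequence for (1) does not converge}\}.$$

If $c\notin E$, every bounded run converges, whatever its starting point. We write $\mathcal H^q$ for $q$-dimensional Hausdorff outer measure and $\dim$ for Hausdorff dimension. For strictly convex $u$, our answers are as follows.

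| Data | Always true | Attained by an example |
|---|---|---|
| $\nabla v$ locally Lipschitz, no smoothness of $u$ or $\Omega$ | $\mathcal H^{n-1}(E)=0$ | $\dim E=n-1$ |
| $C^{r+1}$, qualified constraints | $\mathcal H^{n-2+1/r}(E)=0$ | $\dim E=n-2+1/r$ |
| $C^\infty$, qualified constraints | $\dim E\le n-2$ | $\dim E=n-2$ |

If $v$ is only $C^1$, then $\mathcal H^{n-1}(E)$ can be positive.

These bounds cannot be read off from the stationary set, which may contain a continuum for every $c$ in a hyperplane. Our proof uses the motion of the iterates. Along a nonconvergent sequence, some scalar quantity crosses every level $s$ in an interval infinitely often. The steps that remove a fixed fraction of the remaining objective gap move this quantity a finite total distance, so almost every level is crossed by ever slower steps. We show that this makes $(c,s)$ a critical value of a fixed map from $\mathbb R^n$ to $\mathbb R^{n+1}$. One exceptional $c$ thus produces a set of critical values of positive length, and this gains a dimension in Sard's theorem.

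Section 2 reviews earlier work, and Section 3 collects the measure theory we need. Section 4.1 states the convergence theorems, Section 4.2 extends them to d.c. constraints, and Section 4.3 proves them. Section 5 establishes sharpness and ends with an open question.

## 2 Review of Convergence Results for CCCP and DCA

CCCP is the case of the d.c. algorithm (DCA) of Pham Dinh and Le Thi (1997) in which $v$ is differentiable. Four lines of work bear on convergence of its iterates.

**(a) Limit sets.** Under the assumptions of Sriperumbudur and Lanckriet (2012, Theorem 5), the limit points form a compact connected set of stationary points. This applies in particular when $u$ is strictly convex and $\Omega$ is compact.

**(b) Kurdyka–Łojasiewicz (KL) inequalities.** Le Thi et al. (2018) proved convergence of bounded DCA sequences for subanalytic objectives, assuming that one component is strongly convex and one has a locally Lipschitz gradient. Related and later results include Attouch et al. (2013), Bolte and Pauwels (2016), Niu (2022) and Le Thi et al. (2026). These theorems apply to an individual program, but the KL inequality does not follow from any degree of smoothness. See Absil et al. (2005) for a $C^\infty$ function with a bounded nonconvergent gradient trajectory.

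**(c) Generic linear terms.** For semialgebraic programs, a generic $c$ leaves finitely many stationary points (Drusvyatskiy and Lewis, 2013). For an arbitrary d.c. function, Fu et al. (2017) proved that the graph of the Clarke subdifferential has locally finite $n$-dimensional Minkowski content. By Eilenberg's inequality, the $c$ that admit a nontrivial continuum of stationary points then form a set of $\sigma$-finite $\mathcal H^{n-1}$ measure. Together with (a), this gives the baseline $\dim E\le n-1$, which we do not count as a contribution. The argument can go no further. For $u=\|x\|^2$, $v$ the square of the last coordinate and $\Omega=\mathbb R^n$, every $c$ with last coordinate zero has a line of stationary points.

**(d) One-dimensional kernels.** Hale and Raugel (1992) and Brunovský and Poláčik (1997) obtained convergence for smooth gradient-like systems whose equilibria have at most one neutral direction. This is the closest precedent for our results, and it suggests codimension two. Their arguments use invariant manifolds of a $C^1$ iteration map. The map (2) need not be differentiable or even Lipschitz, and conditions for its differentiability were left open by Sriperumbudur and Lanckriet (2012, Section 5). We never differentiate it.

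## 3 Degenerate Values of Lipschitz Maps

Let $G:\mathbb R^n\to\mathbb R^n\times\mathbb R$ be locally Lipschitz. Call $\bar z$ *degenerate* for $G$ if

$$\liminf_{z\to\bar z,\ z\ne\bar z}\frac{\|G(z)-G(\bar z)\|}{\|z-\bar z\|}=0 .$$

At a point of differentiability, this means that the derivative has rank less than $n$. Let $\mathcal D(G)$ be the image under $G$ of the degenerate points, and put

$$\mathcal N(G):=\{c\in\mathbb R^n:\ \mathcal H^1(\{s:(c,s)\in\mathcal D(G)\})>0\}.$$

We use three classical facts.

**Theorem 1** (Federer (1969))**.**

*(i) If $G:\mathbb R^n\to\mathbb R^{n+1}$ is locally Lipschitz, the points where $G$ is not differentiable, or has a derivative of rank less than $n$, have an $\mathcal H^n$-null image.*

*(ii) If $G$ is a $C^r$ map, $r\ge1$, from an $n$-dimensional $C^r$ submanifold of a Euclidean space to $\mathbb R^{n+1}$, the points where its differential has rank less than $n$ have an $\mathcal H^{n-1+1/r}$-null image.*

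*(iii) If $q>0$ and $A\subset\mathbb R^n\times\mathbb R$ is $\mathcal H^{q+1}$-null, then $\mathcal H^1(\{s:(c,s)\in A\})=0$ for $\mathcal H^q$-almost every $c$.*

Part (i) follows from Rademacher's theorem and the area formula (3.1.6 and 3.2.3 in that book). Part (ii) is the sharp Sard theorem (3.4.3), applied in charts. Part (iii) follows from Eilenberg's inequality (2.10.25). By (iii),

$$\mathcal H^{q+1}(\mathcal D(G))=0\quad\Longrightarrow\quad\mathcal H^q(\mathcal N(G))=0.\tag{3}$$

In particular, (i) gives $\mathcal H^{n-1}(\mathcal N(G))=0$ for every locally Lipschitz $G$.

To handle nonsmooth functions we use the parametrization of Minty (1962). For convex $U:\mathbb R^n\to\mathbb R$, let $P_Uz$ be the minimizer of $U(x)+\frac12\|x-z\|^2$. The map $P_U$ is 1-Lipschitz, and $x=P_Uz$ if and only if $z-x\in\partial U(x)$.

## 4 Main Results

We treat convex constraints first and d.c. constraints second. The proofs follow in Section 4.3.

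### 4.1 Convergence Theorems for CCCP

The first theorem needs no smoothness of $u$ or of the constraints, no strong convexity and no constraint qualification.

**Theorem 2** (Convergence of CCCP–I)**.** *Suppose that $\nabla v$ is locally Lipschitz. There is a set $N\subset\mathbb R^n$ with $\mathcal H^{n-1}(N)=0$ such that, for every $c\notin N$ and every bounded CCCP sequence $\{x_k\}$, the gradients $\nabla v(x_k)$ converge. If $u+v$ is strictly convex on $\Omega$, then $\{x_k\}$ itself converges to a stationary point of (1), and so $E\subset N$.*

For smoother data the exceptional set has smaller dimension. Let $\mathscr M_r$ be the class of maxima of finitely many convex $C^{r+1}$ functions on $\mathbb R^n$. It is closed under sums and finite maxima, and it contains the hinge loss and the $\ell_1$ norm. Call the constraints in (1) *qualified* if on each bounded set there is a constant $\kappa$ with

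$$\operatorname{dist}(x,\Omega)\le\kappa\max(0,g_1(x),\dots,g_m(x)).$$

This holds under Slater's condition (Robinson, 1975) and for affine constraints (Hoffman, 1952).

**Theorem 3** (Convergence of CCCP–II)**.** *Let $r\ge1$ be an integer and let $\nabla v$ be locally Lipschitz. Suppose that one of the following holds:*

*(a) $v\in C^{r+1}$, the functions $u,g_1,\dots,g_m$ belong to $\mathscr M_r$, and the constraints are qualified;*

*(b) each of $u$ and $v$ is the sum of a convex $C^{r+1}$ function and a convex semialgebraic function, and $\Omega$ is semialgebraic.*

*Then Theorem 2 holds with $\mathcal H^{n-2+1/r}(N)=0$. In particular, if $u+v$ is strictly convex on $\Omega$ and the hypotheses hold for every $r$, then $\dim E\le n-2$.*

**Remark 4.** Assume the hypotheses of Theorem 2, including strict convexity. The first two statements below do not follow from the baseline of Section 2(c).

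(i) If $c$ has a density with respect to surface measure on any fixed hyperplane or sphere, then $c\notin E$ almost surely. For instance, a random perturbation may leave one coordinate, such as an intercept, untouched.

(ii) One perturbation serves a whole path of programs. Let $\gamma:\mathbb R\to\mathbb R^n$ be locally Lipschitz. For Lebesgue-almost every $c$, we have $c+\gamma(t)\notin E$ for *all* $t$. To see this, cover $E$ by balls of radii $\rho_j\le1$ with $\sum\rho_j^{n-1}$ small. The product of the $j$th ball with $[0,1]$ is covered by $O(1/\rho_j)$ sets of diameter $O(\rho_j)$. Hence $\mathcal H^n(E\times\mathbb R)=0$, and the image of $E\times\mathbb R$ under $(e,t)\mapsto e-\gamma(t)$ is null.

(iii) The theorems do not assert convergence for a prescribed $c$. Section 5 shows that this is impossible under their hypotheses.

### 4.2 Extensions

Now consider the program

$$\min_x\{u_0(x)-v_0(x)-c^Tx:\ u_i(x)-v_i(x)\le0,\ i\in[m]\},\tag{4}$$

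where all $u_i,v_i$ are real-valued and convex and the $v_i$ are differentiable. Write $\widehat v_i(x;y):=v_i(y)+\nabla v_i(y)^T(x-y)$. From a feasible $x_0$, the constrained procedure of Smola et al. (2005) computes

$$x_{k+1}\in\arg\min_x\{u_0(x)-\widehat v_0(x;x_k)-c^Tx:\ u_i(x)\le\widehat v_i(x;x_k),\ i\in[m]\}.\tag{5}$$

Call such a sequence *admissible* if it is bounded and, for each of its limit points $\bar x$, some $w$ satisfies $u_i(w)<\widehat v_i(w;\bar x)$ for all $i\in[m]$. For differentiable $u_i$, the latter condition is the Mangasarian–Fromovitz qualification at $\bar x$.

**Theorem 5** (Convergence of constrained CCP)**.** *Let $u_0$ be strongly convex and let $\nabla v_0,\dots,\nabla v_m$ be locally Lipschitz. There is a set $N$ with $\mathcal H^{n-1}(N)=0$ such that, for every $c\notin N$, every admissible sequence converges to a KKT point of (4). If $u_i\in\mathscr M_r$ and $v_i\in C^{r+1}$ for $0\le i\le m$, one can take $\mathcal H^{n-2+1/r}(N)=0$.*

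The constraints are not perturbed in this theorem, and their multipliers need not be unique.

### 4.3 Proofs

The main step is the following lemma. Its hypotheses resemble the descent and relative error conditions of Attouch et al. (2013), and the telescoping of square roots in its proof is the usual Łojasiewicz device. Here that device is applied only to some of the steps.

**Lemma 6.** *Let $U,V:\mathbb R^n\to\mathbb R$ be convex, and let $\nabla V$ and $\phi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Define*

$$\Phi(z,x):=(z-x-\nabla V(x),\ \phi(x)),\qquad G(z):=\Phi(z,P_Uz).\tag{6}$$

*Let $\{x_k\}$ be a bounded sequence along which $h(x):=U(x)-V(x)-c^Tx$ is nonincreasing, and put $\delta_k:=(h(x_{k-1})-h(x_k))^{1/2}$. Suppose there are vectors $p_k$ and a constant $K$ such that, for all large $k$,*

*(C1) $U(x)\ge U(x_k)+p_k^T(x-x_k)-K\delta_k^2$ for all $x$,*

*(C2) $\|p_k-\nabla V(x_k)-c\|\le K\delta_k$,*

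*(C3) $|\phi(x_k)-\phi(x_{k-1})|\le K\delta_k$.*

*If $\{\phi(x_k)\}$ does not converge, then $c\in\mathcal N(G)$.*

*Proof.* Discard finitely many terms so that (C1)–(C3) always hold. Put $e_k:=h(x_k)-\lim_lh(x_l)\ge0$. Then $\delta_k^2=e_{k-1}-e_k\to0$.

*Step 1: lifting the sequence.* The points $z_k:=x_k+p_k$ are bounded by (C2). Let $x'=P_Uz_k$. Adding (C1) at $x=x'$ to the subgradient inequality $U(x_k)\ge U(x')+(z_k-x')^T(x_k-x')$ gives $\|x'-x_k\|^2\le K\delta_k^2$. With (C2) and local Lipschitz continuity, we obtain

$$P_Uz_k=x_k+O(\delta_k),\qquad G(z_k)=(c,\phi(x_k))+O(\delta_k).\tag{7}$$

Let $\bar z$ be any limit point of $\{z_k\}$, and put $\bar x=P_U\bar z$ and $\bar p=\bar z-\bar x$. By (7), $x_k\to\bar x$ along the corresponding subsequence. Hence $h(\bar x)=\lim_l h(x_l)$ and, by (C2), $\bar p=\nabla V(\bar x)+c$. Now (C1) at $x=\bar x$, convexity of $V$ and the inequality $a^Tb\le\frac14\|a+b\|^2$ give

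$$e_k\le(p_k-\bar p)^T(x_k-\bar x)+K\delta_k^2\le\tfrac14\|z_k-\bar z\|^2+K\delta_k^2.\tag{8}$$

*Step 2: fast steps.* For $M\in\mathbb N$, call $k$ *$M$-fast* if $e_k\le M^2\delta_k^2$. For such $k$ we have $e_{k-1}\le(M+1)^2\delta_k^2$, so

$$\delta_k^2=e_{k-1}-e_k\le(2M+1)\,\delta_k\left(\sqrt{e_{k-1}}-\sqrt{e_k}\right).$$

The sum of $\delta_k$ over the $M$-fast indices is therefore finite. Let $I_k$ be the closed interval between $\phi(x_{k-1})$ and $\phi(x_k)$. By (C3) and the Borel–Cantelli lemma, almost every $s\in\mathbb R$ has the following property: for each $M$, only finitely many $M$-fast indices $k$ satisfy $s\in I_k$.

*Step 3: slow crossings.* Take $s$ with this property strictly between $\liminf\phi(x_k)$ and $\limsup\phi(x_k)$. Infinitely many $k$ satisfy $\phi(x_{k-1})<s\le\phi(x_k)$. Along them, $\delta_k>0$ by (C3), and $e_k/\delta_k^2\to\infty$ by the choice of $s$. Pass to a further subsequence with $z_k\to\bar z$.

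By (7) and (C3), $G(z_k)=(c,s)+O(\delta_k)$, so $G(\bar z)=(c,s)$. By (8), $\|z_k-\bar z\|/\delta_k\to\infty$. Thus $z_k\neq\bar z$ eventually, and

$$\|G(z_k)-G(\bar z)\|=O(\delta_k)=o(\|z_k-\bar z\|).$$

Hence $(c,s)\in\mathcal D(G)$ for almost every $s$ in a nonempty open interval. □

The next lemma extends Theorem 1(ii) to the nonsmooth maps (6).

**Lemma 7.** *Let $U,V,\phi,G$ be as in Lemma 6. Suppose that either*

*(a) $U\in\mathscr M_r$, $V\in C^{r+1}$ and $\phi\in C^r$; or*

*(b) $U=U^a+U^s$, $V=V^a+V^s$ and $\phi=\phi^a+\phi^s$, where $U^a,V^a,\phi^a$ are semialgebraic, $U^a,U^s$ are convex, $U^s,V^s\in C^{r+1}$ and $\phi^s\in C^r$.*

*Then $\mathcal H^{n-1+1/r}(\mathcal D(G))=0$.*

*Proof.* Call an $\mathcal H^{n-1+1/r}$-null set *negligible*. A locally Lipschitz image of a set of dimension at most $n-1$ is negligible.

(a) Write $U=\max_jU_j$ with finitely many convex $U_j\in C^{r+1}$. For a nonempty index set $J$, let $M_J$ be the set of $x$ at which the values $U_j(x)$, $j\in J$, coincide and the gradients $\nabla U_j(x)$, $j\in J$, are affinely independent. If nonempty, $M_J$ is a $C^{r+1}$ manifold of dimension $n-|J|+1$. Let $A_J(x)$ be the affine hull of these gradients. Then

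$$L_J:=\{(z,x):x\in M_J,\ z-x\in A_J(x)\}$$

is an $n$-dimensional $C^r$ submanifold of $\mathbb R^{2n}$. For any index $i$, let $R_{J,i}(x)$ be $\nabla U_i(x)$ minus its orthogonal projection onto $A_J(x)$. This is a $C^r$ map on $M_J$.

Consider two subsets of $L_J$. The first consists of the points where $\Phi|_{L_J}$ has rank less than $n$. Its image under $\Phi$ is negligible by Theorem 1(ii). The second consists of the $(z,x)$ such that, for some $i$, $R_{J,i}(x)=0$ but the differential of $R_{J,i}$ at $x$ is nonzero. By the implicit function theorem, such $x$ are covered by countably many $C^1$ hypersurfaces of $M_J$. So the second subset has dimension at most $n-1$, and its image is also negligible. It suffices to show that, for each degenerate $\bar z$, the point $(\bar z,P_U\bar z)$ lies in one of these subsets for some $J$.

Choose $z_k\to\bar z$ with $\tau_k:=\|z_k-\bar z\|>0$ and $G(z_k)-G(\bar z)=o(\tau_k)$. Put $y_k=P_Uz_k$ and $\bar y=P_U\bar z$, so that $\|y_k-\bar y\|\le\tau_k$. Along a subsequence, the set $I$ of indices active at $y_k$ is constant, and

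$$z_k-y_k=\sum_{i\in I}\lambda_{k,i}\nabla U_i(y_k),\qquad\lambda_{k,i}\ge0,\quad\sum_{i\in I}\lambda_{k,i}=1.$$

Choose $J\subset I$ so that $\{\nabla U_j(\bar y)\}_{j\in J}$ is an affine basis of the affine hull of $\{\nabla U_i(\bar y)\}_{i\in I}$. Then $(\bar z,\bar y)\in L_J$, $y_k\in M_J$ for large $k$, and $R_{J,i}(\bar y)=0$ for all $i\in I$.

If $(\bar z,\bar y)$ is not in the second subset, then $R_{J,i}(y_k)=o(\tau_k)$ for all $i\in I$. Put

$$z_k':=z_k-\sum_{i\in I}\lambda_{k,i}R_{J,i}(y_k)=z_k+o(\tau_k).$$

The points $(z_k',y_k)$ lie in $L_J$ and tend to $(\bar z,\bar y)$, at distance at least $\tau_k/2$ for large $k$. Moreover, $\Phi(z_k',y_k)-\Phi(\bar z,\bar y)=o(\tau_k)$. The differential of $\Phi|_{L_J}$ at $(\bar z,\bar y)$ is therefore not injective, and this point lies in the first subset.

(b) Let $P=P_{U^a}$ and $T(\zeta)=\zeta+\nabla U^s(P\zeta)$. Since $\partial U=\partial U^a+\nabla U^s$, we have $P_U\circ T=P$, and $T$ is a bijection with inverse $z\mapsto z-\nabla U^s(P_Uz)$. Both maps are locally Lipschitz, so $\mathcal D(G)=\mathcal D(G\circ T)$.

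The maps $P$, $\nabla V^a\circ P$ and $\phi^a\circ P$ are semialgebraic. They are therefore $C^r$ outside a closed set $S$ of dimension at most $n-1$ (van den Dries and Miller, 1996). Hence $G\circ T=\Phi(T(\cdot),P(\cdot))$ is $C^r$ outside $S$. The image of $S$ is negligible, and Theorem 1(ii) applies on its complement. □

*Proof of Theorem 2.* Put $\pi:=\operatorname{dist}(\cdot,\Omega)$. For $\rho\in\mathbb N$ and $i\in[n]$, let $G_{\rho,i}$ be the map (6) with $U=u+\rho\pi$, $V=v$ and $\phi$ the $i$th component of $\nabla v$. These maps do not depend on $c$. By Section 3, the set $N:=\bigcup_{\rho,i}\mathcal N(G_{\rho,i})$ is $\mathcal H^{n-1}$-null.

Let $c\notin N$, and let $\{x_k\}$ be a CCCP sequence with $\|x_k\|\le R$, where $R>0$. Put $p_k:=\nabla v(x_{k-1})+c$. By optimality in (2), $p_k-\nu_k\in\partial u(x_k)$ for some $\nu_k\in N_\Omega(x_k)$. The $\nu_k$ are bounded, since $\partial u$ is bounded on bounded sets. So there is an integer $\rho$, independent of $k$, such that

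$$\nu_k^T(x-x_k)\le\|\nu_k\|\operatorname{dist}(x,\Omega)\le\rho\,\pi(x)\qquad\text{for }\|x\|\le R+1.\tag{9}$$

As $\pi$ is convex and $\pi(x_k)=0$, this gives $\nu_k\in\rho\,\partial\pi(x_k)$. Hence $p_k\in\partial U(x_k)$ for $U=u+\rho\pi$.

Let $D(x):=v(x)-v(x_{k-1})-\nabla v(x_{k-1})^T(x-x_{k-1})\ge0$. The inequality $U(x_{k-1})\ge U(x_k)+p_k^T(x_{k-1}-x_k)$ gives $h(x_{k-1})-h(x_k)\ge D(x_k)$. So $h$ is nonincreasing along the sequence, and (C1) holds.

Let $L>0$ be a Lipschitz constant of $\nabla v$ on the ball of radius $3R$, and let $d:=\nabla v(x_k)-\nabla v(x_{k-1})=\nabla D(x_k)$. The point $x_k-d/L$ lies in that ball, so

$$0\le D(x_k-d/L)\le D(x_k)-\frac{\|d\|^2}{2L}\le\delta_k^2-\frac{\|d\|^2}{2L}.$$

This proves (C2) and (C3). By Lemma 6, every component of $\nabla v(x_k)$ converges. Let $y$ be the limit vector.

Any limit point $\bar x$ of $\{x_k\}$ satisfies $\nabla v(\bar x)=y$. Passing to the limit in (2) shows that $\bar x$ minimizes $u(x)-(y+c)^Tx$ over $\Omega$, so it is stationary. It also minimizes $v(x)-y^Tx$. Hence it minimizes $u(x)+v(x)-(2y+c)^Tx$ over $\Omega$. Under strict convexity there is only one such point. □

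*Proof of Theorem 3.* In case (a), repeat the preceding proof with $\pi:=\max(0,g_1,\dots,g_m)$. Inequality (9) still holds because the constraints are qualified, and now $u+\rho\pi\in\mathscr M_r$. In case (b), keep $\pi=\operatorname{dist}(\cdot,\Omega)$, which is convex and semialgebraic. In either case Lemma 7 applies to every $G_{\rho,i}$, and (3) gives $\mathcal H^{n-2+1/r}(N)=0$. □

*Proof of Theorem 5.* We use the usual d.c. form of the exact penalty (Pham Dinh and Le Thi, 1997). For $\rho\in\mathbb N$, put

$$U:=u_0+\rho\sum_{i=1}^m\max(u_i,v_i),\qquad V:=v_0+\rho\sum_{i=1}^mv_i .$$

On the feasible set, $U-V=u_0-v_0$. Let $N$ be the union of the sets $\mathcal N(G)$ over all $\rho$ and all coordinate functions $\phi$. Section 3 and Lemma 7(a) give the two bounds on $N$.

Let $c\notin N$ and let $\{x_k\}$ be admissible. Since $\widehat v_i\le v_i$, all iterates are feasible, and $x_{k-1}$ is feasible for the subproblem that produces $x_k$. Let $q_k$ be the objective of that subproblem. Then $q_k(x_{k-1})=h(x_{k-1})$ and $q_k(x_k)\ge h(x_k)$. If $\mu$ is the modulus of strong convexity of $u_0$, it follows that

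$$h(x_{k-1})-h(x_k)\ge\tfrac\mu2\|x_k-x_{k-1}\|^2.\tag{10}$$

This gives monotonicity and (C3).

The set of limit points is compact. By admissibility and continuity, there are $\eta>0$ and a finite set of points such that, for each large $k$, one of these points $w$ satisfies $u_i(w)-\widehat v_i(w;x_{k-1})\le-\eta$ for all $i\in[m]$. The subproblem thus has Lagrange multipliers $\lambda_i\ge0$, which depend on $k$. Comparing its Lagrangian at $x_k$ and $w$ gives $\eta\sum_i\lambda_i\le q_k(w)-q_k(x_k)$. The right side is bounded in $k$, so we may fix an integer $\rho$ that bounds all the multipliers.

The convex function $W:=u_0+\sum_i(\lambda_iu_i+(\rho-\lambda_i)v_i)$ satisfies $W\le U$. Since $x_k$ minimizes the Lagrangian,

$$p_k:=c+\nabla v_0(x_{k-1})+\sum_i\big(\lambda_i\nabla v_i(x_{k-1})+(\rho-\lambda_i)\nabla v_i(x_k)\big)\in\partial W(x_k).$$

Feasibility, complementary slackness and (10) give

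$$U(x_k)-W(x_k)=\sum_i\lambda_i\big(v_i(x_k)-\widehat v_i(x_k;x_{k-1})\big)=O(\delta_k^2).$$

Together with $U\ge W$, this proves (C1). Also $p_k-\nabla V(x_k)-c=O(\|x_k-x_{k-1}\|)$, which gives (C2). By Lemma 6, $x_k$ converges to some $x_*$.

In the limit, (C1) and (C2) give $\nabla V(x_*)+c\in\partial U(x_*)$. By the subdifferential rules for sums and maxima, there are $\lambda_i^*\in[0,\rho]$, zero for the inactive constraints, with

$$c\in\partial u_0(x_*)-\nabla v_0(x_*)+\sum_i\lambda_i^*\big(\partial u_i(x_*)-\nabla v_i(x_*)\big).$$

These are the KKT conditions of (4). □

## 5 Sharpness Analysis

The first result of this section shows that no exponent in Theorems 2, 3 and 5 can be lowered. The second shows that Theorem 2 fails if $\nabla v$ is merely continuous.

**Theorem 8.** *For every $n\ge2$ and $r\in\{1,2,\dots,\infty\}$, there are a box $\Omega$, a strongly convex quadratic $u$ and a convex $v\in C^{r+1}$ such that $\dim E=n-2+1/r$, where $1/\infty=0$.*

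**Theorem 9.** *For every $n\ge2$, there are a box $\Omega$, a strictly convex $u\in C^1$ and a convex $v\in C^1$ such that $\mathcal H^{n-1}(E)>0$.*

Both constructions are planar, with coordinates $(\xi,t)$. For $n>2$, add the squares of the other coordinates to $u$ and take the product of $\Omega$ with $[0,1]^{n-2}$. The iteration then decouples, so $E$ contains the product of the planar exceptional set with $\mathbb R^{n-2}$.

The first construction uses a Cantor set of the kind familiar from counterexamples to Sard's theorem (Whitney, 1935; Federer, 1969, 3.4.4). In its gaps we place barriers that can be passed only near the top or only near the bottom of a box.

*Proof of Theorem 8.* Let $C_0=[0,1]$. To obtain $C_j$, divide each interval of $C_{j-1}$ into $j$ equal parts and keep the closed middle third of each part. The interiors of the outer thirds are the *gaps of generation $j$*. Thus $C_j$ consists of $j!$ intervals of length $\ell_j=1/(3^jj!)$, each flanked by two gaps of the same length. All gaps are pairwise disjoint, and their union is dense in $[0,1]$. Put $C=\bigcap_jC_j$.

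Let $\omega_j=\ell_j^r/j$ if $r<\infty$, and $\omega_j=\ell_j^j$ if $r=\infty$. In both cases $\omega_j/\ell_j$ is nonincreasing. Fix $\beta\in C^\infty(\mathbb R)$ that is positive on $(0,1)$, zero elsewhere, symmetric about $1/2$, and satisfies $\beta'\ge1$ on $[1/8,1/4]$. Let $\beta_j(\xi)$ be the sum of $\beta((\xi-p)/\ell_j)$ over the gaps $(p,p+\ell_j)$ of generation $j$. Define

$$b_+=\sum_{j\text{ even}}\omega_j\ell_j\beta_j,\qquad b_-=\sum_{j\text{ odd}}\omega_j\ell_j\beta_j,\qquad\psi(\xi)=\frac1{4\int\beta}\int_0^\xi\sum_j\frac{\omega_j}{\ell_j}\beta_j .$$

The summands vanish, with all their derivatives, outside pairwise disjoint open sets. For finite $r$ we have $\omega_j/\ell_j^r\to0$, so uniform convergence of the differentiated series gives $b_\pm\in C^{r+1}$ and $\psi\in C^r$. For $r=\infty$ the same argument applies to every order. The function $\psi$ is strictly increasing on $[0,1]$, and it rises by $\omega_j/4$ across each gap of generation $j$.

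Take a smooth compactly supported $\sigma$ with $\sigma(t)=t$ on $[-1,1]$, and set

$$f(\xi,t)=\int_0^\xi\psi+b_+(\xi)(1-\sigma(t))+b_-(\xi)(1+\sigma(t)).$$

The Hessian of $f$ has norm at most some $\Lambda>0$ on $\mathbb R^2$. Let $u=50\Lambda\|x\|^2$, $v=u-f$ and $\Omega=[0,1]\times[-1,1]$. Then $v$ is convex, and (2) is the projected gradient method for $f_c$ with step $1/(100\Lambda)$.

Fix $a\in C$ and $c=(\psi(a),0)$. We claim that *no* CCCP sequence $(\xi_k,t_k)$ with $\xi_0\ne a$ converges. On $\Omega$,

$$\partial_\xi f_c=\psi(\xi)-\psi(a)+b_+'(\xi)(1-t)+b_-'(\xi)(1+t),\qquad\partial_tf_c=b_-(\xi)-b_+(\xi).\tag{11}$$

At a stationary point, $t=1$ if $\xi$ lies in an even gap, and $t=-1$ if $\xi$ lies in an odd gap. Outside the gaps, $b_\pm'=0$. In every case $\partial_\xi f_c=\psi(\xi)-\psi(a)$ at that point, which forces $\xi=a$. By Section 2(a), $\xi_k\to a$. Since $\partial_\xi f_c(a,t)=0$ for all $t$, we also have

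$$|\xi_{k+1}-\xi_k|\le|\xi_k-a|/100.\tag{12}$$

In particular, $\xi_k-a$ keeps its sign.

Suppose $\xi_0>a$. The other case is symmetric. Take $j$ with $a+2\ell_j<\xi_0$, and let $[p-\ell_j,p]$ be the interval of $C_j$ containing $a$. Some $k$ satisfies $\xi_{k+1}<p+\frac34\ell_j\le\xi_k$. By (12), $\xi_k-a<2\ell_j$, and so this step has length less than $\ell_j/50$. Thus $(\xi_k-p)/\ell_j\in[3/4,7/8]$, where $\beta'\le-1$.

All gaps in $[p-\ell_j,p+\ell_j]$ have generation at least $j$. Since $\omega_j/\ell_j$ is nonincreasing, $\psi(\xi_k)-\psi(a)\le\omega_j/2$. As $\xi_{k+1}<\xi_k$, formula (11) gives

$$0<\partial_\xi f_c(\xi_k,t_k)\le\omega_j/2-\omega_j\big(1-(-1)^jt_k\big).$$

Hence $(-1)^jt_k>1/2$. These indices $k$ tend to infinity with $j$, because $0<\xi_k-a<2\ell_j$. This proves the claim. In dimension $n$ we conclude that $E\supset\psi(C)\times\{0\}\times\mathbb R^{n-2}$, which gives the lower bound on $\dim E$ for $r=\infty$.

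Let $r<\infty$. Take the probability measure on $C$ that gives mass $1/j!$ to each interval of $C_j$, and let $\nu$ be its image under $\psi$. A set of diameter $\varrho\in[\omega_{j+1}/4,\omega_j/4)$ meets the image of at most one interval of $C_j$, so its $\nu$-measure is at most $1/j!$. We have $\log(1/\omega_{j+1})=(r+o(1))\log j!$. Hence, for every $\varepsilon>0$, this measure is $O(\varrho^{1/r-\varepsilon})$ as $\varrho\to0$. The mass distribution principle, applied to the product of $\nu$ with Lebesgue measure on $[0,1]^{n-2}$, gives $\dim E\ge n-2+1/r$.

In all cases, Theorem 3 gives the reverse inequality. □

For the second construction, we prescribe the gradient of $v$ along the intended orbits and apply the following extension theorem.

**Proposition 10** (Azagra and Mudarra (2017), Theorem 1.10 of the arXiv version)**.** *Let $X\subset\mathbb R^n$ be compact, let $F:X\to\mathbb R$, and let $Y:X\to\mathbb R^n$ be continuous. Suppose that*

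$$F(x)-F(x')-Y(x')^T(x-x')\ge0\qquad\text{for all }x,x'\in X,$$

*with equality only if $Y(x)=Y(x')$. Then some convex $v\in C^1(\mathbb R^n)$ satisfies $v=F$ and $\nabla v=Y$ on $X$.*

*Proof of Theorem 9.* Take the closed null sets $Z_k$ of Lemma 11 (see Appendix), and a compact set $A\subset[0,1]\setminus\bigcup_kZ_k$ of positive length. Put $B_k=Z_k\cap(A+[0,4^{-k}])$ for $k\ge1$. The sets $A,B_1,B_2,\dots$ are nonempty, compact and pairwise disjoint, and the $B_k$ accumulate only on $A$. So

$$\Delta_k:=\operatorname{dist}\Big(B_k,\ A\cup\bigcup_{j\ne k}B_j\Big)>0 .$$

Let $\theta$ and $\{t_k\}$ be given by Lemma 12 with $\eta_k=\Delta_k^2/9$. Define the strictly convex $C^1$ functions

$$u(\xi,t)=\frac{\xi^2}2+\int_0^t\theta,\qquad w(\xi,t)=\frac{\xi^2}8+\int_0^t\theta,$$

and write $D(x,y)=w(x)-w(y)-\nabla w(y)^T(x-y)$.

The set $X=(A\times[0,1])\cup\bigcup_k(B_k\times\{t_k\})$ is compact. Let $\tau$ be the identity on $A\times[0,1]$, and let $\tau(\xi,t_k)=(\xi,t_{k+1})$ for $\xi\in B_k$. This map is continuous on $X$, because $\Delta_k>0$ and $t_{k+1}-t_k\to0$. Put $F(x)=w(x)-D(x,\tau x)$ and $Y(x)=\nabla w(\tau x)$. Then

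$$F(x)-F(x')-Y(x')^T(x-x')=D(x,\tau x')-D(x,\tau x).\tag{13}$$

We check that (13) is positive unless $\tau x=\tau x'$. For $x\in A\times[0,1]$, this follows from strict convexity of $w$. Otherwise $x=(\xi,t_k)$ with $\xi\in B_k$. Let $\xi'$ be the first coordinate of $x'$. If $\xi'\in B_k$, then (13) equals $(\xi-\xi')^2/8$. If $\xi'\notin B_k$, then $D(x,\tau x')\ge\Delta_k^2/8$, whereas

$$D(x,\tau x)\le(t_{k+1}-t_k)(\theta(t_{k+1})-\theta(t_k))\le\Delta_k^2/9 .$$

Proposition 10 now gives a convex $v\in C^1$ with $\nabla v(\xi,t_k)=(\xi/4,\theta(t_{k+1}))$ for $\xi\in B_k$.

Let $\Omega=[0,2]\times[0,1]$, $b\in A$ and $c=(3b/4,0)$. By Lemma 11, some $d\in[0,1]$ satisfies $\xi_k:=b+4^{-k}d\in B_k$ for all $k\ge1$. The points $x_k=(\xi_k,t_k)\in\Omega$ obey $\nabla u(x_{k+1})=\nabla v(x_k)+c$. They therefore form a CCCP sequence, and it does not converge. Hence $E\supset\frac34A\times\{0\}\times\mathbb R^{n-2}$, which has positive $\mathcal H^{n-1}$ measure. □

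The function $u$ in this example is not strongly convex. We do not know whether strong convexity of $u$ can replace local Lipschitz continuity of $\nabla v$ in Theorem 2.

## 6 Conclusion

Bounded CCCP sequences converge for a larger set of linear terms than the structure of the stationary set can explain. Under strict convexity, a locally Lipschitz $\nabla v$ confines failure to an $\mathcal H^{n-1}$-null set. For $C^{r+1}$ data with qualified constraints, the largest possible dimension of that set is exactly $n-2+1/r$. With a strongly convex $u_0$, the same bounds hold for admissible sequences of the procedure with d.c. constraints. The proofs use neither a KL inequality nor differentiability of the iteration map.

## Appendix: Supplementary Results

The first lemma is a digit construction in the spirit of sets with prescribed projections (Falconer, 1986).

**Lemma 11.** *There are pairwise disjoint closed Lebesgue-null sets $Z_1,Z_2,\ldots\subset\mathbb R$ such that, for every $b\in\mathbb R$, some $d\in[0,1]$ satisfies $b+4^{-k}d\in Z_k$ for all $k\ge1$.*

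*Proof.* Put $J_{k,k}=[1/2,3/4]$ and $J_{i,k}=[0,1/4]$ for $i>k$. Let

$$Z_k=\{\xi:\ 4^{i^2}\xi\in\mathbb Z+J_{i,k}\text{ for all }i\ge k\}.$$

These sets are closed. They are null because, apart from countably many points, infinitely many base-4 digits are prescribed. For $j<k$, the conditions with $i=k$ separate $Z_j$ from $Z_k$.

The requirements on $d$ are indexed by the pairs $1\le k\le i$, and each defines a closed subset of $[0,1]$. By compactness, it suffices to satisfy finitely many of them. Write $d=\sum_{p\ge1}d_p4^{-p}$ with $d_p\in\{0,1,2,3\}$, and assign to the pair $(i,k)$ the position $p=i^2-k+1$. Distinct pairs receive distinct positions, since $(i-1)^2<p\le i^2$.

Modulo 1, the number $4^{i^2}(b+4^{-k}d)$ does not depend on the digits before position $p$, and $d_p$ contributes $d_p/4$. Whatever the later digits are, some choice of $d_p$ therefore puts this number in $\mathbb Z+J_{i,k}$. Set the unassigned digits to zero, and choose the others in decreasing order of position. □

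**Lemma 12.** *Given positive numbers $\eta_1,\eta_2,\dots$, there are an increasing homeomorphism $\theta$ of $\mathbb R$ and a sequence $\{t_k\}\subset[0,1]$ taking each of the values $0$ and $1$ infinitely often, such that $t_{k+1}-t_k\to0$ and*

$$(t_{k+1}-t_k)(\theta(t_{k+1})-\theta(t_k))\le\eta_k\qquad\text{for all }k\ge1.$$

*Proof.* Split the positive integers into consecutive blocks of sizes $4,4^2,\dots$, and let $\varepsilon_j$ be the smallest $\eta_k$ in block $j$. We construct finite chains $T_0\subset T_1\subset\cdots$ in $[0,1]^2$, strictly increasing in both coordinates, starting from $T_0=\{(0,0),(1,1)\}$. A *cell* of a chain is the rectangle spanned by two consecutive points.

To obtain $T_j$, first insert the center of each cell of $T_{j-1}$. Then insert in each resulting cell an interior point so close to its lower right corner that both new cells have area at most $\varepsilon_j$. Thus $T_j$ has $4^j$ cells, with sides at most $2^{-j}$ and areas at most $\varepsilon_j$.

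The union of the chains is the graph of an increasing bijection between dense subsets of $[0,1]$. It extends to a homeomorphism $\theta$ of $[0,1]$, which we extend by the identity to $\mathbb R$. Let $(t_k,\theta(t_k))$ run up through $T_1$, down through $T_2$, up through $T_3$, and so on. The steps of the $j$th sweep are exactly those in block $j$, which gives the required bounds. □
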